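# One Variable per Cell: A Short Proof of Uniform Approximation for Random Features from Quantized Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features can be computed from quantized random projections, so that a single stored sketch serves every bandwidth of the Gaussian kernel. Li and Li (2021) introduced this scheme, called QRP-RFF. Their main guarantee is that the kernel estimate is close to its mean, uniformly over the unit sphere, for every mean smooth quantizer.

We give a short, elementary proof of this theorem. It rests on one scalar inequality and one application of Hoeffding's inequality. The sine and cosine features are treated together, and no continuity of the expected kernel is needed. The hypotheses and the number of features are exactly those of the original statement, while the failure probability improves from $4e^{-k\epsilon^2/256}$ to $3e^{-k\epsilon^2/16}$.

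## 1 Introduction

For $x,y$ on the unit sphere $\mathcal S\subset\mathbb R^d$, the Gaussian kernel with parameter $\gamma>0$ satisfies

$$K(x,y)=e^{-\gamma^2\|x-y\|^2/2}=\mathbb E\cos(w^Tx-w^Ty),\qquad w\sim N(0,\gamma^2I_d).$$

Random Fourier features (RFF) replace this expectation by an average over $k$ draws of $w$. Since sine and cosine are Lipschitz, an error bound on a finite net extends to the whole sphere (Rahimi and Recht, 2007; Sutherland and Schneider, 2015).

The QRP-RFF scheme passes each projection through a quantizer before taking its sine and cosine, which makes the features discontinuous. Theorem 3 of Li and Li (2021) states that a uniform bound nevertheless holds if the quantizer is *mean smooth*, a condition adapted from Schellekens and Jacques (2020). This is the theorem we reprove.

The usual proof of such a bound splits the error into three parts:

1. the sampling error at the points of a net;
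2. the oscillation of the estimator around each net point;
3. the oscillation of the expected kernel around each net point.

The first two each need a concentration argument, and the third needs a continuity lemma. This is the plan of Schellekens and Jacques (2020) for periodic features and, recently, of Delogne and Jacques (2026) for binary features of subspaces. We take it as our point of comparison, since the main text of Li and Li (2021) does not contain their proof and we have not consulted their supplement.

### 1.1 What becomes simpler

We keep the covering of the sphere but avoid the three-part decomposition.

- **The continuity lemma disappears.** To bound the error from above on a cell of the covering, we anchor the cell at a point where the expected kernel is almost smallest. Its variation across the cell then works in our favor.
- **The two concentration arguments become one.** The value at the anchor and the nearby oscillation of both features go into a single random variable with values in $[-1,1]$.
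- **Discontinuity is handled on the real line.** Lemma 1 bounds any increment of the feature map by a scalar oscillation plus an explicit remainder. Cauchy–Schwarz and a crude matrix norm bound then control the remainder. We never need to locate the borders of the quantizer or count the projections that cross them.

Two ingredients are borrowed. Allowing a margin around each projection, and paying for larger displacements on average, is the idea behind the soft Hamming distance of Plan and Vershynin (2014). Related devices appear in Jacques (2015), Chen et al. (2023) and Abdalla et al. (2026). Applying a law of large numbers to a one-sided majorant is the classical idea of bracketing (van der Vaart and Wellner, 1996). What we add is Lemma 1 and its combination with the choice of anchors.

## 2 Backgrounds: Two Standard Tools

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, logarithms are natural, and $Z\sim N(0,1)$. We use only the following two results.

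**Fact 1** (Hoeffding, 1963). *If $X_1,\dots,X_k$ are i.i.d. with values in $[-1,1]$, then for every $t>0$,*

$$P\Big[\frac1k\sum_{i=1}^kX_i>\mathbb EX_1+t\Big]\le e^{-kt^2/2}.$$

**Fact 2** (Vershynin, 2018, Corollary 4.2.13). *For every $r>0$, the sphere $\mathcal S$ is covered by at most $(1+2/r)^d$ closed balls of radius $r$ with centers in $\mathcal S$.*

## 3 QRP-RFF Scheme and Its Guarantee

A quantizer $Q:\mathbb R\to\mathbb R$ is a function that is constant on each of finitely many intervals partitioning the line. Let $w_1,\dots,w_k$ be i.i.d. $N(0,\gamma^2I_d)$. The features, the estimator and the expected kernel are

$$F_{Q,i}(x)=\begin{bmatrix}\sin Q(w_i^Tx)\\ \cos Q(w_i^Tx)\end{bmatrix},\qquad \hat K_Q(x,y)=\frac1k\sum_{i=1}^kF_{Q,i}(x)^TF_{Q,i}(y),\qquad K_Q=\mathbb E\hat K_Q .$$

**Definition 1** (Li and Li, 2021). *The quantizer $Q$ is mean smooth for a function $f$, with constant $L_Q^f$, if*

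$$\mathbb E_{t\sim N(0,\gamma^2)}\Big[\sup_{|r|\le\delta}|f(Q(t+r))-f(Q(t))|\Big]\le L_Q^f\,\delta\qquad\text{for all }\delta>0.$$

**Theorem 1 (Uniform Approximation Error).** *Let $Q$ be mean smooth for $\sin$ and $\cos$, with constants $L_Q^s$ and $L_Q^c$. Let $\epsilon>0$ and*

$$k\ge\frac{512\,d}{\epsilon^2}\log\Big(\frac{64\max\{L_Q^s,L_Q^c\}\,\gamma}{\epsilon}+1\Big).\tag{1}$$

*Then, with probability at least $1-3e^{-k\epsilon^2/16}$,*

$$|\hat K_Q(x,y)-K_Q(x,y)|\le\epsilon\qquad\text{for all }x,y\in\mathcal S.$$

Since $3e^{-k\epsilon^2/16}\le4e^{-k\epsilon^2/256}$, this contains Theorem 3 of Li and Li (2021) for all values of the parameters.

## 4 Analysis

Write $w_i=\gamma g_i$ with $g_i\sim N(0,I_d)$, and set

$$\varphi(t)=\begin{bmatrix}\sin Q(\gamma t)\\ \cos Q(\gamma t)\end{bmatrix},\qquad \omega(t,\delta)=\sup_{|r|\le\delta}\|\varphi(t+r)-\varphi(t)\|,\qquad L=\gamma\max\{L_Q^s,L_Q^c\}.$$

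Then $F_{Q,i}(x)=\varphi(g_i^Tx)$ is a unit vector. Adding the two smoothness conditions at radius $\gamma\delta$ gives

$$\mathbb E\,\omega(Z,\delta)\le2L\delta\qquad\text{for all }\delta>0.\tag{2}$$

### 4.1 A scalar inequality

Although (2) is a statement about an average, it controls every increment of $\varphi$.

**Lemma 1.** *For all $u,v\in\mathbb R$ and $\delta>0$,*

$$\|\varphi(u)-\varphi(v)\|\le\omega(v,\delta)+R(u,v),\qquad\text{where } R(u,v)=\frac{3L}{\delta}\,(2+|u|+|v|)\,|u-v|.$$

*Proof.* If $|u-v|\le\delta$, the first term suffices. Suppose $|u-v|>\delta$. For every $z\in[-1,1]$, the triangle inequality through $\varphi(z)$ gives

$$\|\varphi(u)-\varphi(v)\|\le\omega(z,1+|u|)+\omega(z,1+|v|).$$

Integrate over $[-1,1]$, which has standard Gaussian measure greater than $2/3$, and apply (2). This yields $\|\varphi(u)-\varphi(v)\|\le3L(2+|u|+|v|)\le R(u,v)$. ∎

### 4.2 Approximation error

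*Proof of Theorem 1.* Both kernels take values in $[-1,1]$, so we may assume $\epsilon<2$. We may also assume $L>0$, since otherwise (2) forces $\varphi$ to be constant. Put

$$A=\frac{64L}{\epsilon},\qquad \delta=\frac4A,\qquad \sigma=4\sqrt{1+1/A},\qquad \eta=\frac{\delta}{A\sigma^2}.$$

Condition (1) reads $d\log(1+A)\le k\epsilon^2/512$.

**The remainder.** Let $G$ be the matrix with rows $g_i^T$. We bound its norm in the textbook way (Vershynin, 2018, Section 4.4). Fact 2 with $r=1/2$ gives at most $5^d$ unit vectors $z$ such that $\|G\|\le2\max_z\|Gz\|$. Each satisfies $\mathbb Ee^{\|Gz\|^2/4}=2^{k/2}$. By Markov's inequality,

$$P\big[\|G\|>\sigma\sqrt k\big]\le5^d\,2^{k/2}\,e^{-k(1+1/A)}\le e^{-k/2}.\tag{3}$$

The last step uses $d\le k(1+1/A)/128$, which follows from (1), $\epsilon<2$ and $\log(1+A)\ge A/(1+A)$.

Suppose $\|G\|\le\sigma\sqrt k$. For all $x,x_0\in\mathcal S$ with $\|x-x_0\|\le\eta$, Cauchy–Schwarz and $\sigma\ge4$ give

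$$\frac1k\sum_{i=1}^kR(g_i^Tx,g_i^Tx_0)\le\frac{3L}{\delta}(2+2\sigma)\,\sigma\eta\le\frac{15L\sigma^2\eta}{2\delta}=\frac{15\epsilon}{128}.\tag{4}$$

**One variable per cell.** By Fact 2, we can cover $\mathcal S$ by $N$ nonempty subsets of diameter at most $\eta$, where

$$N\le(1+4/\eta)^d=(1+16A+16A^2)^d\le(1+A)^{16d}\le e^{k\epsilon^2/32}.$$

Call a product of two of these subsets a *cell*. For each cell $C$ and sign $s\in\{-1,1\}$, fix a deterministic anchor $(x_0,y_0)\in C$ with

$$sK_Q(x_0,y_0)\le\inf_{(x,y)\in C}sK_Q(x,y)+\frac{\epsilon}{64},\tag{5}$$

and define

$$X_i=\min\Big\{1,\ s\,\varphi(g_i^Tx_0)^T\varphi(g_i^Ty_0)+\omega(g_i^Tx_0,\delta)+\omega(g_i^Ty_0,\delta)\Big\}.$$

These variables are i.i.d. and lie in $[-1,1]$. By (2), their mean is at most $sK_Q(x_0,y_0)+4L\delta$, and $4L\delta=\epsilon/4$. Fact 1 therefore gives

$$\frac1k\sum_{i=1}^kX_i\le sK_Q(x_0,y_0)+\frac{3\epsilon}{4}\tag{6}$$

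except with probability $e^{-k\epsilon^2/8}$. Hence (4) holds, and (6) holds for every cell and sign, except with probability

$$e^{-k/2}+2N^2e^{-k\epsilon^2/8}\le3e^{-k\epsilon^2/16}.$$

**Conclusion.** Assume these inequalities hold. Take any $x,y\in\mathcal S$, a cell containing $(x,y)$, and a sign $s$. Unit vectors satisfy $|p^Tq-p_0^Tq_0|\le\|p-p_0\|+\|q-q_0\|$, so Lemma 1 gives

$$s\,\varphi(g_i^Tx)^T\varphi(g_i^Ty)\le X_i+R(g_i^Tx,g_i^Tx_0)+R(g_i^Ty,g_i^Ty_0).$$

The truncation in $X_i$ does no harm, because the left side is at most $1$ and $R\ge0$. Average over $i$, and apply (4), (6) and then (5):

$$s\hat K_Q(x,y)\le sK_Q(x_0,y_0)+\frac{3\epsilon}4+\frac{15\epsilon}{64}\le sK_Q(x,y)+\epsilon.$$

As this holds for both signs, the theorem follows. ∎

### 4.3 Role of the remainder

The proof is now complete. Two remarks explain how the remainder $R$ yields the exact logarithm in (1).

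**Remark 1 (small constants).** Since $\varphi$ is bounded, Lemma 1 is trivially true with $2|u-v|/\delta$ in place of $R$. That version would put $L/\epsilon^2$ inside the logarithm, which does not give (1) when $L$ is as small as $\epsilon$. Such values do occur: the 1-bit Lloyd–Max quantizer has levels approximately $\pm0.798\gamma$, so one can take $L=O(\gamma)$ as $\gamma\to0$. Because $R$ is proportional to $L$, this regime needs no separate treatment.

**Remark 2 (no dimension in the logarithm).** One might try to avoid (3) by maximizing each summand separately over its cell. Consider the 1-bit quantizer with border $0$ and levels $\pm\pi/2$, for which one can take $L=4/\sqrt{2\pi}$. On a spherical cap with center $x_0$ and angular radius $\alpha\le\pi/2$,

$$\sup_x\|\varphi(g^Tx)-\varphi(g^Tx_0)\|=2\qquad\text{whenever }|g^Tx_0|<\|g\|\sin\alpha.$$

The probability of this event tends to $1$ as $d\to\infty$ if $\alpha\sqrt d\to\infty$. That route therefore requires caps of radius $O(d^{-1/2})$ and leads to $d\log d$ in the sample size. In (4) we average over $i$ before taking the worst point of the cell, which avoids this loss.

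## 5 Discussions and Conclusions

We have proved the uniform approximation theorem for QRP-RFF with its original sample size and a smaller failure probability. The quantizer enters only through (2), and the expected kernel is compared across a cell only through the choice (5). No trigonometric identity, periodicity or symmetry is used. The same proof thus applies to any step function $\varphi$ that takes values in the unit ball of a Euclidean space and satisfies (2). We have not tried to optimize the numerical constants.
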